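# No evaluation schedule makes modified policy iteration polynomial for discounted dynamic programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified policy iteration and its relatives interpolate between value iteration and policy iteration by evaluating each greedy policy only partially. This note shows that no such interpolation runs in polynomial time when the discount factor is part of the input. We construct a problem with $7n+1$ states, at most five actions per state, and data of polynomial bit-size, on which generalized optimistic policy iteration needs more than $2^{n-2}$ iterations for every choice of evaluation depths. The depths may be finite, infinite or averaged. They may change at each iteration and may be chosen with full knowledge of the solution. Consequently, the worst-case number of iterations under the best schedule is $2^{\Theta(m)}$, where $m$ is the number of state–action pairs.

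*Keywords:* Markov decision process; Modified policy iteration; Optimistic policy iteration; Exponential lower bound; Algorithm

## 1. Introduction

Value iteration (VI) and Howard's [9] policy iteration (PI) solve a discounted Markov decision process (MDP) by repeatedly selecting a greedy policy. VI then applies the operator of this policy once, while PI evaluates the policy exactly. For a fixed discount factor, Tseng [18] showed that VI is weakly polynomial, Feinberg and Huang [5] showed that it is not strongly polynomial, and Ye [19] showed that PI is strongly polynomial. If the discount factor is part of the input, neither method is polynomial. For VI, see Littman, Dean and Kaelbling [13]. For PI, Fearnley [4] proved an exponential lower bound under the total-reward and average-reward criteria, and Hollanders, Delvenne and Jungers [8] transferred it to discounted MDPs. Zhong and Ye [20] recently obtained such a bound for deterministic MDPs with two actions per state.

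Between the two methods lie modified policy iteration (MPI) [15], $\lambda$-policy iteration ($\lambda$PI) [2, Section 2.3.1], and optimistic policy iteration (OPI) [17]. Feinberg, Huang and Scherrer [6] unified them as *generalized optimistic policy iteration* (G-OPI), in which the operator of the $j$th policy is applied a random, possibly infinite, number of times and the result is averaged. They proved that G-OPI is not strongly polynomial if no evaluation is exact.

These results leave open whether some combination of VI and PI is efficient. One exact evaluation solves the example in [6]. The lower bounds for PI follow the single trajectory that exact evaluation generates from a specified policy, and one inexact evaluation may take the algorithm off that trajectory. Thus they do not exclude a good schedule that, for instance, alternates VI steps with exact evaluations, cycles through the depths $1,2,4,\dots$, or adapts $\lambda$ to the residual.

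In this note, we give one family of MDPs that defeats all schedules and all tie-breaking rules at once (Theorem 1). For exponentially many iterations, the policies are not even approximately optimal. The bound is tight up to the constant in the exponent (Corollary 2). In contrast, freedom to choose the *states* at which the policy is improved always allows a polynomial number of iterations if the action sets have bounded size (Proposition 3).

Several related lower bounds are robust in other senses. Christ and Yannakakis [3] studied PI under perturbations of the data. Qiao and Yao [16] treated adaptive combinations of two simplex rules for deterministic games. Kaul and Végh [11] proved that path-following interior point methods are not strongly polynomial for MDPs.

Our construction borrows three ideas. The first is the recursive doubling of Klee and Minty [12]. The second, due to Friedmann [7] and Fearnley [4], is to delay the closing of a profitable cycle by a "deceleration lane" that is repeatedly reset. The third is to realize coefficients of both signs by measuring values from a common offset, as in [1, 11]. The new ingredient is a lane that is also reset by any appreciable evaluation error. It can be traversed only during consecutive iterations in which the relevant part of the MDP is evaluated almost exactly, and in such iterations the behavior of the algorithm can be determined.

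## 2. Optimistic policy iteration with an arbitrary schedule

Section 2.1 fixes the notation. Section 2.2 describes the algorithms and states the results, whose proofs are given in Section 3.

### 2.1. Discounted-reward criterion

An MDP has a finite state set $\mathbb X$, finite action sets $A(x)$, transition probabilities $p(y|x,a)$, rewards $r(x,a)$, and a discount factor $\beta\in(0,1)$. Put $m:=\sum_x|A(x)|$. A *policy* $\phi$ selects an action $\phi(x)\in A(x)$ at each state. For $v:\mathbb X\to\mathbb R$, let

$$T_\phi v(x):=r(x,\phi(x))+\beta\sum_{y\in\mathbb X}p(y|x,\phi(x))v(y),\qquad Tv(x):=\max_\phi T_\phi v(x).$$

The expected total discounted reward $v_\phi$ of $\phi$ is the fixed point of $T_\phi$, and the optimal value $v^*$ is the fixed point of $T$. A policy $\phi$ is *optimal* if $v_\phi=v^*$, and it is *greedy* for $v$ if $T_\phi v=Tv$.

Inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm. Both operators are monotone contractions [14, Ch. 6]. Hence $v\le T_\phi v$ implies $v\le v_\phi\le v^*$, and $Tv\le v$ implies $v^*\le v$. We set $T_\phi^\infty v:=v_\phi$.

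### 2.2. The algorithm

A *schedule* is a sequence $\mu_1,\mu_2,\dots$ of probability distributions on $\{1,2,\dots\}\cup\{\infty\}$.

**Algorithm 1** (G-OPI [6]). Given $V_0$, for $j=1,2,\dots$ select a policy $\phi^j$ that is greedy for $V_{j-1}$, and set

$$V_j=\sum_{1\le N\le\infty}\mu_j(N)\,T_{\phi^j}^NV_{j-1}.\tag{1}$$

We omit the stopping test, since we count the iterations until an optimal policy first appears. A point mass at $1$ gives VI, a point mass at $\infty$ gives PI, and a point mass at any finite depth gives MPI. Geometric distributions give $\lambda$PI, and general distributions on the positive integers give OPI. Each execution of an adaptive or randomized rule for choosing the depths produces some schedule, so a bound for all schedules covers all such rules.

The lower bound holds for a wider class of procedures. A *monotone run* is a sequence $(\phi^j,V_j)_{j\ge1}$, with $V_0=0$, such that $\phi^j$ is greedy for $V_{j-1}$ and

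$$V_j=T_{\phi^j}W_j\quad\text{for some function }W_j\text{ with }0\le W_j\le T_{\phi^j}W_j.\tag{2}$$

The way $W_j$ is obtained is unrestricted. For example, it may come from Gauss–Seidel or asynchronous evaluation steps performed in any order.

**Theorem 1.** *For every $n\ge3$ there is an MDP with $7n+1$ states, at most five actions per state, and rational data of $O(n^2\log n)$ bits each, that satisfies $T0\ge0$ and has the following property. At some state $x^*$ with $v^*(x^*)>0$, every monotone run satisfies*

$$0\le v_{\phi^j}(x^*)\le\frac1n\,v^*(x^*)\qquad\text{for all }j\le2^{n-2}.$$

For a given MDP, consider the least $j$ such that $\phi^j$ is optimal for some schedule and some way of breaking ties, starting from $V_0=0$. Let $I(m)$ be the maximum of this number over all MDPs with at most $m$ state–action pairs.

**Corollary 2.** *On the MDP of Theorem 1, Algorithm 1 needs more than $2^{n-2}$ iterations to find an optimal policy, for every constant $V_0$, every schedule, and every way of breaking ties. For any other prescribed $V_0$, the same is true after a change of the rewards. Moreover, $I(m)=2^{\Theta(m)}$.*

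The discount factor in Theorem 1 must depend on $n$, in view of [19]. Our MDPs have stochastic transitions, unlike those in [6, 20]. The theorem does not address damped or extrapolated updates that violate (2).

It is also essential that all states are improved simultaneously. Call a *move* the replacement of $\phi(x)$, at one state $x$ with $Tv_\phi(x)>v_\phi(x)$, by an action attaining the maximum in $Tv_\phi(x)$.

**Proposition 3.** *In an MDP with $d$ states and at most $h$ actions per state, an optimal policy can be reached from every policy by fewer than $\binom{d+h-1}{h-1}$ moves.*

Proposition 3 only asserts that a short sequence of moves exists. Theorem 1 says that, for evaluation schedules, no short sequence exists.

## 3. Proofs

Theorem 1 is proved using the following example.

**Example 1.** Fix $n\ge3$, and let

$$\kappa:=\frac1{112n},\qquad\theta:=\kappa^n,\qquad\zeta:=\theta^6,\qquad\theta_k:=\kappa^{n+1-k},\qquad\varepsilon_k:=\zeta^{3k}\qquad(1\le k\le n).$$

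The numerical inequalities below follow from

$$\theta\le\theta_k\le\kappa,\qquad \theta\le336^{-n},\qquad 420n\theta\le1.$$

Put $\varepsilon_{k,1}:=\varepsilon_k$ and $\varepsilon_{k,\ell}:=\zeta^2\varepsilon_k$ for $2\le\ell\le7$. The discount factor is $\beta:=1-\zeta^2\varepsilon_n/4$.

There is an absorbing state $\partial$ with one action and reward $0$. The other states are the pairs $(k,\ell)$ with $1\le k\le n$ and $1\le\ell\le7$. The seven states $(k,\cdot)$ form *level $k$*. They are arranged in a ring, with $(k,0):=(k,7)$.

For functions $v$ with $v(\partial)=0$ and signs $\sigma,\tau\in\{-1,+1\}$, define the following affine functions of $v$, where $1\le k\le n$:

$$\begin{aligned}
b&:=\frac1{14n}\sum_{i,\ell}v(i,\ell),& u_{k,\ell}&:=v(k,\ell)-b,\\
s_n&:=1,& s_{k-1}&:=4u_{k,1}/\theta_k-1,\\
t_k^\sigma&:=\theta_k\left(\sigma s_k-\tfrac12\right),& U_k&:=\sum_{i=0}^{k-2}56^i(1-s_i),\\
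f_k^\tau&:=\zeta\left(U_k-\tfrac12+\tau\theta^2s_0\right).
\end{aligned}$$

In particular, $U_1=0$. The state $x=(k,\ell)$ has five actions. Each has a *score* $q(x,a)$, which is an affine function of $v$:

| Action $a$ | Score $q(x,a)$ |
|---|---|
| $\mathrm{rest}$ | $0$ |
| $\mathrm{wait}^\tau$, $\tau=\pm1$ | $f_k^\tau+\ell\zeta\varepsilon_k$ |
| $\mathrm{advance}^\sigma$, $\sigma=\pm1$ | $(1-\varepsilon_{k,\ell})u_{k,\ell-1}+\varepsilon_{k,\ell}t_k^\sigma$ |

The rewards and transition probabilities are defined by the identity

$$r(x,a)+\beta\sum_{y\ne\partial}p(y|x,a)v(y)=b+q(x,a),\tag{3}$$

and the remaining probability is assigned to $\partial$. Thus a greedy policy selects an action of maximal score at each state.

We check that (3) defines an MDP. Every coefficient of $u_{k,\ell}$ has absolute value at most $1$. For $k<n$ we have $\theta_ks_k=4\kappa u_{k+1,1}-\theta_k$, so the coefficients of $t_k^\sigma$ are at most $4\kappa=1/(28n)$ in absolute value. Those of $s_i$ are at most $4/\theta$ in absolute value, and hence those of $f_k^\tau$ are at most $\zeta\theta^{-2}\le1/(28n)$. Therefore

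$$\text{all }7n\text{ coefficients of }b,\ b+f_k^\tau\text{ and }b+t_k^\sigma\text{ lie in }\left[\tfrac1{28n},\tfrac3{28n}\right].\tag{4}$$

For rest and wait, the coefficients on the right-hand side of (3) are thus positive and sum to at most $3/4$. For $\mathrm{advance}^\sigma$, the right-hand side equals

$$(1-\varepsilon_{k,\ell})v(k,\ell-1)+\varepsilon_{k,\ell}(b+t_k^\sigma),$$

whose coefficients are positive and sum to at most $1-\varepsilon_{k,\ell}/4\le\beta$. All the data are rational numbers with $O(n^2\log n)$ bits.

If $0\le v\le1$, then $|u_{k,\ell}|\le1$, $|s_i|\le5/\theta$, $|t_k^\sigma|\le1/2$, and $|U_k|\le\theta^{-2}/4$. It follows that, for $x=(k,\ell)$,

$$|q(x,\mathrm{wait}^\tau)|\le\theta^4,\qquad|q(x,\mathrm{advance}^\sigma)-u_{k,\ell-1}|\le2\varepsilon_{k,\ell}.\tag{5}$$

The action rest has reward $0$, so $T0\ge0$ and $v^*\ge0$. The function equal to $1$ outside $\partial$ and to $0$ at $\partial$ satisfies $Tv\le v$, so $v^*\le1$. □

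The example works as follows. Level $k$ receives a signal $s_k$ and gains from advancing around its whole ring with the sign of this signal. It sends a positive signal to level $k-1$ if it does so, and a negative signal otherwise. To reverse its sign it must first open its ring, so one reversal at level $k$ calls for two at level $k-1$.

The wait actions keep the ring open until the lower levels have responded. Because of the terms $\ell\zeta\varepsilon_k$, a waiting ring closes only one state at a time. This process restarts whenever $s_0$ changes sign or the evaluation is inaccurate.

We now fix a monotone run on Example 1. *At time $j$*, the policy under consideration is $\phi^j$, and all affine functions are evaluated at $V_j$. Thus $\phi^{j+1}$ maximizes the scores at time $j$. Let $\rho_j:=T_{\phi^j}V_j-V_j$. By (3), at time $j\ge1$,

$$u_x=q(x,\phi^j(x))-\rho_j(x),\qquad x\ne\partial.\tag{6}$$

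The first lemma contains everything that is needed about the evaluation procedure.

**Lemma 4.** *For each $j\ge1$ we have $0\le V_j\le v_{\phi^j}\le1$, $V_j(\partial)=0$, and $\rho_j\ge0$. If $\phi^j$ rests or waits at $x$, then $\|\rho_j\|\le28n\,\rho_j(x)$.*

**Proof.** Let $g:=T_{\phi^j}W_j-W_j\ge0$. By (2),

$$\rho_j(x)=\beta\sum_yp(y|x,\phi^j(x))g(y)\ge0.$$

Hence $0\le W_j\le V_j\le v_{\phi^j}\le v^*\le1$. The functions $W_j$, $V_j$ and $g$ vanish at $\partial$, because $v^*$ does. If $\phi^j$ rests or waits at $x$, then (4) gives $\rho_j(x)\ge\|g\|/(28n)\ge\|\rho_j\|/(28n)$. □

In particular, $V_j\le TV_j$ for all $j\ge0$, and (5) holds at all times. At time $0$ we have $u_{k,\ell}=0$ and $s_i=-1$ for $i<n$. For $k\ge2$ this gives $f_k^\tau\ge\zeta>2\varepsilon_k$, so

$$\phi^1\text{ waits at all states of the levels }k\ge2.\tag{7}$$

A level is *closed* at time $j\ge1$ if $\phi^j$ advances at all seven of its states. Otherwise it is *open*. It *closes* at time $j$ if it is open at time $j$ and closed at time $j+1$.

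**Lemma 5.** *Let level $k$ be closed at time $j$.*

(a) *The policy $\phi^j$ advances with the same sign $\sigma$ at all states of this level.*

(b) *If $\phi^{j+1}$ advances at some state of this level, then it does so with sign $\sigma$, and $\sigma s_k>0$ at time $j$.*

**Proof.** If $u_{k,\ell}\le(1-\varepsilon_{k,\ell})u_{k,\ell-1}+\varepsilon_{k,\ell}t$ for some number $t$ and all $\ell$, then $\max_\ell u_{k,\ell}\le t$. To see this, take an $\ell$ attaining the maximum.

(a) Since $V_{j-1}\le T_{\phi^j}V_{j-1}$, this observation applies at time $j-1$ with $t=\theta_k(|s_k|-1/2)$. All advance scores at level $k$ are then at most $t$. The selected scores are at least the score of rest, so $|s_k|\ge1/2$. Hence $\phi^j$ uses the sign of $s_k$ at each state.

(b) Since $\rho_j\ge0$, the observation gives $\max_\ell u_{k,\ell}\le t_k^\sigma$ at time $j$. If $\sigma s_k\le0$, then both advance scores at each state $(k,\ell)$ are at most

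$$-(1-\varepsilon_{k,\ell})\theta_k\left(|s_k|+\tfrac12\right)+\varepsilon_{k,\ell}\theta_k\left(|s_k|-\tfrac12\right)<0,$$

and neither is maximal. Thus $\sigma s_k>0$, and $\mathrm{advance}^\sigma$ has a higher score than $\mathrm{advance}^{-\sigma}$. □

We call $\sigma$ the *sign* of the closed level. By Lemma 5(b), it does not change while the level stays closed. We need three more terms.

- Level $k$ is *correct* at time $j$ if it is closed and its sign satisfies $\sigma s_k>0$.
- Level $k$ is *blocked* at time $j$ if some level $i<k$ is not correct.
- Time $j$ is *$k$-quiet* if level $k$ is open and $\|\rho_j\|\le\varepsilon_k/\theta$.

**Lemma 6.** *The following statements hold at a $k$-quiet time $j$.*

(a) *We have $|s_i|\ge3/4$ for $0\le i<k$, and $s_{k-1}<0$. For $1\le i<k$, level $i$ is correct if and only if $s_{i-1}>0$.*

(b) *If $i\le k$ and level $i$ is not blocked, then all its wait scores are negative. If level $k$ is blocked, then $f_k^\tau\ge\zeta/4$ for both signs $\tau$.*

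(c) *Every correct level $i<k$ is closed at time $j+1$.*

(d) *If $k\ge2$, then $u_{i,\ell}\le\theta_{k-1}$ for all $i\le k$ and all $\ell$.*

**Proof.** Let level $i\le k$ be open. From any of its states, at most six steps $\ell\to\ell-1$ along advance actions of $\phi^j$ lead to a state where $\phi^j$ rests or waits. By (5) and (6),

$$|u_{i,\ell}|\le\theta^4+12\varepsilon_i+7\|\rho_j\|\le\theta^3.\tag{8}$$

Now let level $i<k$ be closed with sign $\sigma$, and put $y_\ell:=t_i^\sigma-u_{i,\ell}$. Equation (6) reads $y_\ell=(1-\varepsilon_{i,\ell})y_{\ell-1}+\rho_j(i,\ell)$. Since $\varepsilon_k\le\zeta^3\varepsilon_i$,

$$|u_{i,\ell}-t_i^\sigma|\le\frac{\|\rho_j\|}{\zeta^2\varepsilon_i}\le\frac\zeta\theta\le\theta^3.\tag{9}$$

Define $\hat s_{k-1}:=-1$ and, for $i=k-1,\dots,1$,

$$\hat s_{i-1}:=\begin{cases}-1&\text{if level }i\text{ is open},\\4\sigma\hat s_i-3&\text{if level }i\text{ is closed with sign }\sigma.\end{cases}$$

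These numbers are odd integers, and $|\hat s_{i-1}|\le7|\hat s_i|$. By (8) and (9), the signals $s_i$ satisfy the same relations with an error of at most $4\theta^2$ in each. Let $\hat U_i$ be defined as $U_i$, with $\hat s$ in place of $s$. Then

$$|s_i-\hat s_i|\le4^{n+1}\theta^2\le\theta\quad(i<k),\qquad|U_i-\hat U_i|\le56^{n-1}4^{n+1}\theta^2\le\theta\quad(i\le k).\tag{10}$$

Statement (a) follows from (10) and the definition of $\hat s$.

(b) If level $i$ is not blocked, then $\hat s_h\ge1$ for all $h\le i-2$, so $\hat U_i\le0$. Its wait scores are therefore at most $\zeta(\theta-1/2+5\theta)+7\zeta\varepsilon_i<0$.

If level $k$ is blocked, let $h+1$ be the highest level below $k$ that is not correct. Then $\hat s_i=1$ for $h<i\le k-2$, and $|\hat s_{h+1}|=1$. Hence $\hat s_h\in\{-1,-7\}$ and $|\hat s_{h-d}|\le7^{d+1}$ for $1\le d\le h$. It follows that

$$\hat U_k\ge56^h\Big(2-\sum_{d\ge1}7^{d+1}56^{-d}\Big)=56^h\ge1.$$

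Thus $f_k^\tau\ge\zeta(1/2-6\theta)\ge\zeta/4$.

(c) If level $i<k$ is correct with sign $\sigma$, then $t_i^\sigma\ge\theta/4$ by (a). By (9), the score of $\mathrm{advance}^\sigma$ is at least $\theta/4-\theta^3>\theta^4$ at each of its states. This exceeds the scores of rest and wait.

(d) For open levels, use (8). For a closed level $i<k$, (9) and (10) give $u_{i,\ell}\le\theta_i|\hat s_i|\le\theta_i7^{k-1-i}\le\theta_{k-1}$. □

The next lemma shows that an open level cannot select any advance action after an inaccurate evaluation.

**Lemma 7.** *Suppose that level $k$ is open at time $j$ and that $\phi^{j+1}$ advances at one of its states. Then time $j$ is $k$-quiet. If, in addition, level $k$ is blocked at time $j$, then the following statements hold.*

(a) *At some state of level $k$, the policy $\phi^j$ selects $\mathrm{wait}^\tau$, where $\tau$ is the sign of $s_0$ at time $j$.*

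(b) *If $\ell\ge2$ and $\phi^{j+1}$ advances at $(k,\ell)$, then $\phi^j$ advances at $(k,\ell-1)$.*

(c) *If $\phi^{j+1}$ advances at $(k,1)$ and $(k,2)$, then $\phi^j(k,1)=\phi^{j+1}(k,1)$.*

**Proof.** All scores are taken at time $j$. Write $\varepsilon:=\varepsilon_k$ and $G:=\max\{0,f_k^{+1},f_k^{-1}\}$. At $(k,\ell)$, the largest of the rest and wait scores lies between $G$ and $G+\ell\zeta\varepsilon\le G+\varepsilon$.

If $\phi^{j+1}$ advances at $(k,\ell)$, then $G\le u_{k,\ell-1}+2\varepsilon$ by (5). Follow the advance actions of $\phi^j$ from $(k,\ell-1)$ to the first state $x$ at which $\phi^j$ rests or waits. This takes at most six steps. By (5), (6) and $\rho_j\ge0$,

$$G\le u_x+14\varepsilon=q(x,\phi^j(x))-\rho_j(x)+14\varepsilon.\tag{11}$$

Since $q(x,\phi^j(x))\le G+\varepsilon$, we obtain $\rho_j(x)\le15\varepsilon$. Lemma 4 gives $\|\rho_j\|\le420n\varepsilon\le\varepsilon/\theta$, so time $j$ is $k$-quiet.

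Suppose that level $k$ is blocked, and let $\tau$ be the sign of $s_0$. By Lemma 6,

$$G=f_k^\tau\ge\zeta/4>15\varepsilon,\qquad f_k^\tau-f_k^{-\tau}=2\zeta\theta^2|s_0|\ge\zeta\theta^2>15\varepsilon.$$

(a) The scores of rest and $\mathrm{wait}^{-\tau}$ at $x$ are less than $G-14\varepsilon$. Hence (11) forces $\phi^j(x)=\mathrm{wait}^\tau$.

(b) Suppose that $\phi^j$ does not advance at $(k,\ell-1)$. Then $u_{k,\ell-1}\le G+(\ell-1)\zeta\varepsilon$ by (6). Both advance scores at $(k,\ell)$ are at most $G+(\ell-1)\zeta\varepsilon+2\zeta^2\varepsilon$. This is less than the score $G+\ell\zeta\varepsilon$ of $\mathrm{wait}^\tau$.

(c) By (b), $\phi^j(k,1)=\mathrm{advance}^\sigma$ for some $\sigma$. Since the level is open, $\phi^j$ rests or waits at one of the states $(k,2),\dots,(k,7)$. Following its advance actions from $(k,7)$ gives

$$u_{k,7}\le G+7\zeta\varepsilon+10\zeta^2\varepsilon\le G+8\zeta\varepsilon.$$

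If $\sigma s_k\le0$, then $t_k^\sigma\le-\theta/2$, and (6) yields $u_{k,1}\le G+8\zeta\varepsilon-\theta\varepsilon/2$. Both advance scores at $(k,2)$ are then at most $u_{k,1}+2\zeta^2\varepsilon<G$, a contradiction. Thus $\sigma s_k>0$, and $\phi^{j+1}$ advances at $(k,1)$ with sign $\sigma$. □

We can now show that a blocked level can close only by returning to its previous closed position.

**Lemma 8.** *Suppose that level $k$ closes at time $j$ and is blocked at time $j$. Then it is closed at some time $j'<j$ such that*

$$\phi^{j'}(k,1)=\phi^{j'+1}(k,1)=\dots=\phi^{j+1}(k,1).$$

**Proof.** We use induction on $k$. Level $1$ is never blocked. Let $k\ge2$, and suppose that no such $j'$ exists.

*Step 1: seven consecutive times are $k$-quiet.* We show by induction on $d=0,\dots,6$ that $j-d\ge1$ and that:

1. time $j-d$ is $k$-quiet, level $k$ is blocked at this time, and $s_0$ has the same sign as at time $j$;
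2. $\phi^{j-d+1}$ advances at $(k,1),\dots,(k,7-d)$, and $\phi^{j-d+1}(k,1)=\dots=\phi^{j+1}(k,1)$.

For $d=0$, this follows from the hypotheses and Lemma 7. Assume it for some $d\le5$. By Lemma 7(b) and (c), the policy $\phi^{j-d}$ advances at $(k,1),\dots,(k,6-d)$ and agrees with $\phi^{j-d+1}$ at $(k,1)$. In particular, $j-d\ge2$ by (7).

If level $k$ were closed at time $j-d-1$, then by Lemma 5(b) we could take $j'=j-d-1$. So it is open, and time $j-d-1$ is $k$-quiet by Lemma 7.

Let $\tau$ be the sign of $s_0$ at time $j-d$. By Lemma 7(a), the action $\mathrm{wait}^\tau$ has maximal score at time $j-d-1$ at some state of level $k$. Comparing it with rest and using Lemma 6(b), we see that level $k$ is blocked at that time. Comparing it with $\mathrm{wait}^{-\tau}$ and using Lemma 6(a), we see that $s_0$ has sign $\tau$ at that time. This completes the induction on $d$.

Put $J:=\{j-6,\dots,j\}$. Lemma 6 applies at every time in $J$.

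*Step 2: some level is neither blocked nor correct at any time in $J$.* Let $i$ be the lowest level that fails to be correct at some time in $J$. Then $i<k$, and level $i$ is not blocked at any time in $J$.

The signal $s_{i-1}$ has constant sign on $J$. For $i=1$, this was shown in Step 1. For $i\ge2$, level $i-1$ is correct throughout $J$, so its sign is constant and equals that of $s_{i-1}$. By Lemma 6(a), level $i$ is therefore not correct at any time in $J$.

*Step 3: the times in $J$ at which $s_i>0$ form an interval, possibly empty.* If $i=k-1$, there are no such times. Otherwise they are the times at which level $i+1$ is correct.

Suppose that level $i+1$ is correct at a time $\nu\in J$, not correct at time $\nu+1$, and correct again at a later time in $J$. By Lemma 6(c), it is closed at time $\nu+1$. Since it is not correct then, Lemma 5(b) shows that $\phi^{\nu+2}$ advances at none of its states.

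Let $\nu'\ge\nu+2$ be the first subsequent time at which it closes. Then $\nu'\in J$, and level $i+1$ is blocked at time $\nu'$ by Step 2. By the induction hypothesis, the action at $(i+1,1)$ is constant from an earlier time at which this level is closed up to time $\nu'+1$. That earlier time is at most $\nu+1$. Hence $\phi^{\nu+2}$ advances at $(i+1,1)$, a contradiction.

*Step 4: level $i$ becomes correct.* By Step 3, the seven times in $J$ split into at most three intervals on which $s_i$ has constant sign. So there are times $\nu,\nu+1,\nu+2\in J$ at which $s_i$ has the same sign $\sigma$. At these times $t_i^\sigma\ge\theta/4$, and the wait scores at level $i$ are negative, by Lemma 6.

Consequently, $\phi^{\nu+1}$ uses only rest and $\mathrm{advance}^\sigma$ on level $i$. It rests somewhere, since the level is not correct at time $\nu+1$. At that time, (6) gives $u_{i,\ell}\ge-\|\rho_{\nu+1}\|$ at a resting state, and

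$$u_{i,\ell}\ge\min\{u_{i,\ell-1},0\}-\|\rho_{\nu+1}\|$$

at an advancing state. Thus $u_{i,\ell}\ge-7\varepsilon_k/\theta$ for all $\ell$. At every state of level $i$, the score of $\mathrm{advance}^\sigma$ is then at least

$$-\frac{7\varepsilon_k}\theta+\frac{\zeta^2\varepsilon_i\theta}4\ge\zeta^2\varepsilon_i\left(\frac\theta4-\frac{7\zeta}\theta\right)>0.$$

So level $i$ is closed with sign $\sigma$ at time $\nu+2$, and hence it is correct. This contradicts Step 2. □

**Proof of Theorem 1.** Consider a monotone run on Example 1. Call $j$ a *$k$-event* if level $k$ closes at time $j$ and either it has never been closed before, or its new sign differs from its sign when it was last closed.

By Lemma 8, level $k$ is not blocked at a $k$-event. By Lemma 7, a $k$-event is $k$-quiet. Lemma 6(a) therefore gives, for $k\ge2$:

$$\begin{gathered}\text{at a }k\text{-event, level }k-1\text{ is closed with sign }-1,\\ \text{and all levels below }k-1\text{ are closed with sign }+1.\end{gathered}\tag{12}$$

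Let $2\le k<k'$, and take a $k$-event and a $k'$-event, in either order. By (12), level $k-1$ is closed with opposite signs at these two times. Its sign cannot change while it stays closed. Hence there is a $(k-1)$-event strictly between them.

By (7), levels $n$ and $n-1$ are open at time $1$. Suppose that level $n$ ever closes, and let $j_n$ be the first time it does so. This is an $n$-event. By (12), it is preceded by an $(n-1)$-event.

We claim that, for $k=n-1,\dots,1$, there is an increasing sequence of $2^{n-1-k}+1$ times in $\{1,\dots,j_n\}$ that alternate between $k$-events and events of higher levels. For $k=n-1$, this has just been shown. Given such a sequence for $k\ge2$, insert a $(k-1)$-event between every two consecutive terms. The result is the required sequence for $k-1$.

Taking $k=1$ gives $j_n>2^{n-2}$. Thus, whether or not level $n$ ever closes, it is open at all times $j\le2^{n-2}$.

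Fix such a $j$. Replacing $W_j$ and $V_j$ by $v_{\phi^j}$, and continuing with exact evaluations, gives a monotone run with the same first $j$ policies and with $\rho_j=0$. In this run, time $j$ is $n$-quiet. By Lemma 6(d), all $u_{i,\ell}$ are at most $\theta_{n-1}=\kappa^2$ at $v=v_{\phi^j}$. The definition of $b$ implies that $b$ equals the average of the $u_{i,\ell}$. Therefore

$$0\le v_{\phi^j}\le2\kappa^2.$$

On the other hand, $t_n^{+1}=\kappa/2$. At $v=v^*$, the equation $v^*=Tv^*$ gives

$$u_{n,\ell}\ge(1-\varepsilon_{n,\ell})u_{n,\ell-1}+\varepsilon_{n,\ell}\kappa/2\qquad\text{for all }\ell,$$

so $\min_\ell u_{n,\ell}\ge\kappa/2$. Since $b\ge0$ at $v^*$, the state $x^*:=(n,1)$ satisfies $v^*(x^*)\ge\kappa/2$. Hence $v_{\phi^j}(x^*)\le4\kappa\,v^*(x^*)\le v^*(x^*)/n$. □

**Proof of Corollary 2.** First let $V_0=0$, so that $0\le V_0\le TV_0$. If $0\le V_{j-1}\le TV_{j-1}$, then $T_{\phi^j}^NV_{j-1}$ is nondecreasing in $N$. Put

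$$W_j:=\sum_{1\le N\le\infty}\mu_j(N)\,T_{\phi^j}^{N-1}V_{j-1},$$

where $\infty-1=\infty$. Since $T_{\phi^j}$ is affine, (1) gives $0\le W_j\le T_{\phi^j}W_j=V_j$. Monotonicity then gives $V_j\le T_{\phi^j}V_j\le TV_j$. By induction, Algorithm 1 produces a monotone run, and Theorem 1 applies.

Adding a constant to $V_0$ adds a constant to each $V_j$ and does not change the greedy policies. For a general $V_0$, replace the rewards by

$$r(x,a)+V_0(x)-\beta\sum_yp(y|x,a)V_0(y).$$

The new operators satisfy $T'_\phi(v+V_0)=T_\phi v+V_0$. So the runs from $V_0$ in the new MDP generate the same policies as the runs from $0$ in the old one, and the optimal policies are unchanged.

Example 1 has $35n+1$ state–action pairs. Hence $I(m)>2^{\lfloor(m-1)/35\rfloor-2}$ for $m\ge106$. For the upper bound, evaluate every policy exactly. If $\phi^j$ is not optimal, then $v_{\phi^{j+1}}\ge Tv_{\phi^j}\ge v_{\phi^j}$ and $Tv_{\phi^j}\ne v_{\phi^j}$. No policy is therefore repeated before an optimal one appears, and $I(m)\le2^m$ because $\prod_x|A(x)|\le2^m$. □

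**Proof of Proposition 3.** We use a recursion on faces, in the style of Kalai [10]. Call a state with more than one action a *choice state*. Let $L(d,h)$ be the largest number of moves required, over all initial policies and all MDPs with at most $d$ choice states and at most $h$ actions per state. Then $L(0,h)=L(d,1)=0$.

Fix an optimal policy $\phi^*$. Once the current policy agrees with $\phi^*$ at a choice state, the other actions at that state can be deleted, and $L(d-1,h)$ further moves suffice.

If there is no such state, delete $\phi^*(x)$ at every choice state $x$. The smaller MDP can be solved in at most $L(d,h-1)$ moves. Perform these moves as long as they are also moves of the original MDP. If one of them, at a state $x$, is not, then switching to $\phi^*(x)$ is a move. If all of them are and the final policy is not optimal in the original MDP, then it has an improving action. All its improving actions are deleted ones, so again switching to some $\phi^*(x)$ is a move. Thus

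$$L(d,h)\le L(d,h-1)+1+L(d-1,h),$$

and Pascal's rule gives $L(d,h)+1\le\binom{d+h-1}{h-1}$. □
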